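# The Limits of Linear Hypothesis Reuse in Multi-Label Boosting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hypothesis reuse lets the boosted classifier of each label borrow a weighted combination of the hypotheses trained for other labels. We determine how many labels there must be before label relationship can guarantee a substantial saving. Let the edge $\gamma$ and the target hamming loss $\epsilon$ be sufficiently small. Suppose that no label is almost constant and that all pairwise label correlations are at most $\kappa\le 0.99$ in absolute value. Put

$$L_0=\exp\Big(\ln\frac1\kappa\cdot\frac{\ln(1/(\gamma\epsilon))}{\gamma+\epsilon}\Big).$$

There are absolute constants $c,C>0$ with the following properties. With $L\le L_0^{c}$ labels, *every* such label distribution occurs in a task where decision stumps have edge $\gamma$ but linear reuse needs $L/\gamma^2$ stumps. With $L\ge L_0^{C}$ labels, there is such a label distribution for which $\sqrt L$ base hypotheses suffice, on every task and with every base learner of edge $\gamma$. For a fixed label distribution of this kind and $\gamma,\epsilon\to0$, our lower bound matches independent boosting including the leading constant. We also show that thresholding classifiers before reusing them can be exponentially more economical.

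**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Multi-label learning, hypothesis reuse, boosting, lower bound

## 1. INTRODUCTION

A multi-label task asks for many binary decisions about one instance, and these decisions are often redundant. A few tags of an image, for example, may determine most of the others. Boosting each of $L$ labels separately ignores this redundancy and spends about $L\ln(1/\epsilon)/(2\gamma^2)$ base hypotheses of edge $\gamma$ to reach hamming loss $\epsilon$ [7].

The MAHR approach of Huang, Yu and Zhou [9] exploits the redundancy by mixing each new base hypothesis with a linear combination of the current classifiers of the other labels. Their Theorem 3 attributes the benefit to the label correlations $\kappa(l,j)$. Its proof relaxes the error target $\epsilon$ of the first label to a value $\epsilon'$ satisfying

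$$2w_1(\epsilon'-\epsilon)=\sum\nolimits_{l\ge2}w_l\big(\kappa(1,l)-1+2\epsilon-2\epsilon_l\big),$$

where $w_l\ge0$ are the reuse weights and $\epsilon_l$ are the errors on the other labels. This is a gain only if some correlation exceeds $1-2\epsilon$, that is, if some label is almost a copy of the first. One may hope that a finer analysis or a better choice of weights would extend the guarantee to moderate correlations and high-order relationships.

In this paper, we show that no such extension exists until the number of labels is exponentially large, and we find the exponent up to a constant factor. Throughout, $\gamma$ and $\epsilon$ are small, no label is almost constant, and correlations are bounded by $\kappa\le0.99$.

- Theorem 1 is a lower bound for every such label distribution, with worst-case features. To use fewer than $L/\gamma^2$ stumps, some label must reuse hypotheses from more than $L_0^c$ other labels.
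- Theorem 2 constructs, beyond $L_0^C$ labels, a label distribution on which a fixed matrix of reuse weights makes almost all boosting unnecessary.
- Corollary 2 gives a task with $\epsilon=\gamma$ on which linear reuse needs $\exp(\Omega(\gamma^{-1}\ln(1/\gamma)))$ stumps, while reuse of thresholded classifiers needs $O(\gamma^{-3}\ln^2(1/\gamma))$.

The obstacle is that boosting controls the sign of a score, while its margin may lie anywhere between about $\gamma$ and $1$. We use this freedom to hide a second, misleading label vector in the margins.

Section 2 reviews earlier results. Section 3 proves the lower bound, Section 4 gives the matching example, and Section 5 closes with open questions.

## 2. RELATED WORK

For one label, Freund [6] showed that order $\ln(1/\epsilon)/\gamma^2$ base hypotheses are necessary, using hypotheses that are independent noisy copies of the label. This is the closest earlier lower bound, and our treatment of a label's own hypotheses follows his idea. It does not simply add up over related labels, because a noisy copy of one label carries information about the others. Lower bounds for parallel boosting [10] count rounds for a single label. Freund's bound can be circumvented with simple base classes and non-linear aggregation [1], or with concept classes closed under XOR [14].

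Many approaches form linear scores over a shared pool of base hypotheses [2, 16, 18, 19, 21]. ShareBoost [18] and the simultaneous boosting of Bairaktari et al. [2] provably find small pools, under assumptions that provide a good shared set of features. We ask when label relationship forces a small pool to exist.

Sign-rank arguments [5] also bound the size of a shared pool, but such bounds cannot exceed the rank of the label matrix. Theorem 1 applies even when that rank is $O(\ln L)$. Predicting a few outputs and decoding the others is a well-known strategy [3, 8], and the easy half of Corollary 2 is an instance of it.

Our proofs borrow several ideas. The identity $\mathrm{Maj}(u,v,z)=(u+v+z-uvz)/2$ is used as in Mermin's inequality [12]. The lower bound is inspired by the theorem of Figiel, Johnson and Schechtman [4] that bounded operators on $L_1$ fixing a natural copy of Euclidean space have exponential rank. Lemma 1 is a truncation argument of a kind familiar in that area, and we claim no novelty for it. Unlike in that setting, a small classification error gives us no norm bound on the reuse operator. The upper bound uses low-degree truncation of the noise operator [13].

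## 3. THE LOWER BOUND

A *task* consists of a finite instance set with a distribution $P$, such as a weighted training set, and labels $f_1,\dots,f_L$ with values $\pm1$. The law of $Y=(f_1(x),\dots,f_L(x))$ under $P$ is the *label distribution*. As in [9], let $\kappa(l,j)=\mathbb E[Y_lY_j]$. For $0<\kappa\le0.99$, the label distribution is *$\kappa$-separated* if

$$|\kappa(l,j)|\le\kappa\quad(l\ne j)\qquad\text{and}\qquad|\mathbb E Y_l|\le0.99 .$$

A base learner has *edge* $\gamma$ if, for any label and any distribution on the instances, it returns a $\pm1$-valued hypothesis of accuracy at least $1/2+\gamma$. A *linear model of size $N$* consists of base hypotheses $h_1,\dots,h_N$ and scores

$$H_l=\theta_l+\sum\nolimits_{i\le N}a_{l,i}h_i\qquad(l=1,\dots,L)$$

with arbitrary real coefficients. It predicts $+1$ for label $l$ when $H_l\ge0$. Its hamming loss is its error probability averaged over the labels.

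With the reuse function in Eq. 1 of [9], $T$ rounds of MAHR produce a linear model of size at most $TL$. Rescaling the combined hypotheses preserves this property. Clipping them would be a non-linear form of reuse, which our lower bound does not cover.

We write $\|w\|$ for the Euclidean norm, and

$$\Delta(\gamma,p)=\frac{\ln(1/(\gamma p))}{\gamma+p}.$$

### 3.1 The Construction

Let $\gamma_1=\gamma+\gamma^2$ and $n=\lceil\gamma^{-4}\ln(L/\epsilon)\rceil$. An instance has $L$ blocks of $n$ binary features and is generated as follows.

1. Draw $Y$ from the given label distribution. Independently draw a *decoy* $s\in\{\pm1\}^L$ from the distribution of Lemma 4, and multiply it by a uniform random sign.
2. Independently for all $j\le L$ and $i\le n$, set $x_{j,i}=Y_j$ with probability $1/2+\gamma_1$, and $x_{j,i}=s_j$ otherwise.
3. If some block $j$ has fewer than $(1/2+\gamma)n$ entries equal to $Y_j$, overwrite every feature of every block by its label.

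Each label is the majority of its block, so this defines a task with the given label distribution. Under any distribution on its instances, the features of block $l$ have average accuracy at least $1/2+\gamma$ on label $l$. Thus decision stumps have edge $\gamma$. By Hoeffding's inequality, step 3 takes effect with probability at most $Le^{-2\gamma^4n}\le\epsilon$.

The difficulty is to choose one decoy distribution that defeats all reuse weights for all labels.

### 3.2 Testing the Reuse Weights

A *reuse functional of width $K$* is a map on $\{\pm1\}^L$ of the form

$$A(v)=v_l\langle w,v\rangle,$$

where $w_l=0$ and $w$ has at most $K$ nonzero entries. Once $l$ is fixed, we write $\bar v=v_lv$, so that $A(v)=\langle w,\bar v\rangle=A(-v)$.

A *test* is a random vector in $\{\pm1\}^L$ whose law does not depend on $l$ or $w$. We call $A$ *$(\beta,\eta)$-faithful* to a family of tests if

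$$\Pr[A(Y)\le1-\beta]\le\eta\quad\text{and}\quad\Pr[A(s)\ge1]\le\eta\ \text{ for each test } s. \tag{1}$$

We will show that a faithful functional must also be large on long products of label vectors. The coordinates of such products are almost uncorrelated, so this forces a large width.

Products and majorities of vectors are coordinatewise. A *signed copy* is an independent copy of $Y$ times an independent uniform sign. If $V$ is a product of signed copies, then $V_l$ is uniform and independent of $\bar V$. We take independent signed copies $U_0,V_0,V_0',V_1,V_1',\dots$ and set

$$U_{i+1}=U_iV_iV_i'.$$

For distinct $j,j'$ different from $l$, we have

$$|\mathbb E\,\bar U_{i,j}|\le\kappa^{2i+1},\qquad|\mathbb E\,\bar U_{i,j}\bar U_{i,j'}|\le\kappa^{2i+1}. \tag{2}$$

A *rounding* of $a\in[-1,1]^L$ is a vector of independent signs with mean $a$. If $g$ is uniform on $\{\pm1\}^L$ and $s$ is a rounding of $a$, the Paley–Zygmund and Chebyshev inequalities give, respectively,

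$$\Pr\big[\langle w,g\rangle\ge\|w\|/2\big]\ge3/32, \tag{3}$$

$$\Pr\big[\langle w,s\rangle\ge\langle w,a\rangle-2\|w\|\big]\ge3/4. \tag{4}$$

Fourier coefficients and norms of functions on a cube refer to the uniform distribution.

**LEMMA 1.** *Let $b=1/2304$. There is an integer $B$ such that the following holds for every integer $d\ge1$, with $q=Bd$ and $\mu(z)=\frac{12}{q}\sum_{i\le q}z_i$. There is $\varphi:\{\pm1\}^q\to[-1,1]$ with $\varphi(1,\dots,1)\ge-1/2$ such that $\psi=\mu-\varphi$ has no Fourier terms of degree at most $d$, and $\|\psi\|_2^2\le e^{-bq}/16$.*

PROOF. Let $\psi_0=\mu\cdot I(|\mu|>1/2)$, where $I$ is the indicator function. Hoeffding's inequality gives $\Pr[|\mu|>1/2]\le2e^{-2bq}$. Hence $\|\psi_0\|_1\le24e^{-2bq}$ and $\|\psi_0\|_2^2\le288e^{-2bq}$.

Let $\psi_1$ be the part of $\psi_0$ of degree at most $d$. It has at most $(eB)^d$ terms, so $|\psi_1|\le24(eB)^de^{-2bBd}\le1/2$ for large $B$. Set $\varphi=(\mu-\psi_0)+\psi_1$. Both summands are bounded by $1/2$ in absolute value, and the first vanishes at $(1,\dots,1)$. Finally, $\psi=\psi_0-\psi_1$ satisfies $\|\psi\|_2^2\le\|\psi_0\|_2^2\le e^{-bq}/16$ for large $B$. □

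In the next two lemmas, $c_0>0$ is a sufficiently small absolute constant.

**LEMMA 2.** *Let $Y$ be $\kappa$-separated, $0<\beta,\eta\le c_0$, and $\Lambda=c_0\ln(1/\eta)/(\beta+\eta)$. There are three tests to which no reuse functional of width $K=\kappa^{-\Lambda}$ is $(\beta,\eta)$-faithful.*

PROOF. Put

$$r=\Big\lfloor\frac{b}{28(\beta+\eta)}\Big\rfloor,\quad\rho=\kappa^{2r+1},\quad d=\lceil\Lambda/r\rceil,\quad q=Bd.$$

For small $c_0$, we have $r\ge b/(56(\beta+\eta))$ and $\rho\le\min\{4^{-B},b/2\}$. Since $\rho^{d/2}\le2^{-q}$ and $\rho^{d/2}\le\kappa^{rd}\le1/K$, a small $c_0$ also gives

$$\rho^d\le2^{-q}/K,\qquad q\le B+\tfrac12\ln(1/\eta). \tag{5}$$

The tests are:

- (a) a uniform vector;
- (b) $\mathrm{Maj}(U_i,V_i,V_i')$, with $i$ uniform in $\{0,\dots,r-1\}$;
- (c) a rounding $s$ of $(\varphi(Z_j))_{j\le L}$, where $Z_j=(U^1_j,\dots,U^q_j)$, the vectors $U^1,\dots,U^q$ are independent copies of $U_r$, and $\varphi$ is from Lemma 1.

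Suppose that $A$ is faithful. Test (a) and Eq. 3 give $\|w\|\le2$.

We next show that $A(U_r)$ is usually large. With probability $1/4$, independently of $(\bar U_i,\bar V_i,\bar V_i')$, the $l$-th coordinates of $U_i,V_i,V_i'$ coincide. In that case the majority identity gives

$$A(\mathrm{Maj}(U_i,V_i,V_i'))=Q_i:=\tfrac12\big(A(U_i)+A(V_i)+A(V_i')-A(U_{i+1})\big).$$

Test (b) therefore implies $\sum_{i<r}\Pr[Q_i\ge1]\le4r\eta$. Suppose that all $Q_i<1$ and that $A>1-\beta$ on all $2r+1$ signed copies. Then $A(U_{i+1})>A(U_i)-2\beta$ for each $i$, so $A(U_r)>1-(2r+1)\beta\ge1/2$. Hence

$$\Pr[A(U_r)<1/2]\le(6r+1)\eta\le b/4. \tag{6}$$

In test (c), condition on the event $U^1_l=\dots=U^q_l=s_l=1$, which has probability at least $2^{-q}/4$. The $U^i$ are then independent copies of $\bar U_r$. Given these vectors, the mean of $A(s)$ is

$$\frac{12}{q}\sum\nolimits_iA(U^i)-\Psi,\qquad\text{where }\Psi=\sum\nolimits_jw_j\psi(Z_j).$$

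By Eq. 2, for $j\ne l$ the law of $Z_j$ has density at most $(1+\rho)^q\le e^{bq/2}$. Thus $\mathbb E\psi(Z_j)^2\le e^{bq/2}\|\psi\|_2^2$. For distinct $j,j'\ne l$ and $S,S'\subseteq[q]$, Eq. 2 also gives

$$\Big|\mathbb E\prod_{i\in S}U^i_j\prod_{i\in S'}U^i_{j'}\Big|\le\rho^{|S\cup S'|}.$$

All terms of $\psi$ have degree above $d$. By Eq. 5,

$$|\mathbb E\,\psi(Z_j)\psi(Z_{j'})|\le\rho^d\Big(\sum\nolimits_S|\hat\psi(S)|\Big)^2\le\rho^d2^q\|\psi\|_2^2\le\|\psi\|_2^2/K.$$

As $\|w\|_1^2\le K\|w\|^2$, we obtain

$$\mathbb E\Psi^2\le\|w\|^2(e^{bq/2}+1)\|\psi\|_2^2\le e^{-bq/2}/2.$$

By Eq. 6, all $A(U^i)$ are at least $1/2$ with probability at least $(1-b/4)^q\ge e^{-bq/2}$. So with probability at least $e^{-bq/2}/2$, this holds together with $\Psi<1$. The mean of $A(s)$ is then at least $5$, and Eq. 4 gives $A(s)\ge1$ with probability at least $3/4$. Removing the conditioning and using Eq. 5,

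$$\Pr[A(s)\ge1]\ge\tfrac{3}{32}\,2^{-q}e^{-bq/2}\ge e^{-q}/11\ge e^{-B}\sqrt\eta/11>\eta$$

for small $c_0$. This contradicts Eq. 1. □

When $\beta$ is far smaller than $\eta$, the union bound in Eq. 6 is wasteful. The next lemma follows the product over more steps.

**LEMMA 3.** *Let $Y$ be $\kappa$-separated, $0<\eta\le c_0$, $0<\beta\le\eta^8$, and $\Lambda=c_0\ln(1/\beta)/\eta$. There are two tests to which no reuse functional of width $K=\kappa^{-\Lambda}$ is $(\beta,\eta)$-faithful.*

PROOF. Let $D=\lceil\Lambda\rceil$ and $q=\lceil\beta^{-1/2}\rceil$. Since $1/\eta\le\beta^{-1/8}$, we have $D\le\beta^{-1/4}$ for small $c_0$. Let $U^1,\dots,U^q$ be independent, each distributed as $U_i$ for a uniform $i\in\{0,\dots,D-1\}$.

Both tests have the form $\mathrm{Maj}(V,V',g)$, with signed copies $V,V'$ and an independent vector $g$. In the first test, $g$ is uniform. In the second, it is a rounding of $\frac1q\sum_tU^t$.

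Suppose that $A$ is faithful. For a pair $(\bar V,\bar V')$, put $w'_j=w_jI(\bar V_j\ne\bar V'_j)$. With probability $1/4$ we have $V_l=V'_l=1$, and then

$$A(\mathrm{Maj}(V,V',g))=\tfrac12\big(A(V)+A(V')\big)+\langle w',g\rangle.$$

Call the pair *good* if $A(V),A(V')>1-\beta$ and $\Pr_g[\langle w',g\rangle\ge\beta]<1/32$ for both laws of $g$. By Eq. 1, a pair fails to be good with probability at most $2\eta+2\cdot128\eta\le260\eta$.

Fix a good pair. Eq. 3 gives $\|w'\|\le2\beta$. Let $\xi_t=\langle w',U^t\rangle$. By Eq. 4 and the second law of $g$,

$$\Pr\Big[\sum\nolimits_t\xi_t\ge5\beta q\Big]\le\tfrac43\cdot\tfrac1{32}=\tfrac1{24}.$$

The $\xi_t$ are independent and symmetric. Lévy's inequality [11], which states that $\Pr[\max_t|\xi_t|\ge a]\le2\Pr[|\sum_t\xi_t|\ge a]$, gives $\Pr[\max_t|\xi_t|\ge5\beta q]\le1/6$. Hence $\Pr[|\xi_1|\ge5\beta q]\le1/q$, that is,

$$\sum\nolimits_{i<D}\Pr\big[|\langle w',U_i\rangle|\ge5\beta q\big]\le D/q\le\beta^{1/4}. \tag{7}$$

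Now follow $U_0,\dots,U_D$. Let $w'^{(i)}$ be the vector $w'$ of the pair $(\bar V_i,\bar V_i')$. Then

$$A(U_i)-A(U_{i+1})=2\langle w'^{(i)},\bar U_i\rangle.$$

The pairs are identically distributed, and the $i$-th is independent of $U_i$. Averaging Eq. 7 over good pairs, the probability that some step with a good pair changes $A$ by $10\beta q$ or more is at most $\beta^{1/4}$. The probability that $A(U_0)>1-\beta$ and all $D$ pairs are good is at least

$$(1-260\eta)^{D+1}\ge e^{-520\eta(\Lambda+2)}\ge\beta^{1/8}.$$

Since $\beta+10\beta qD\le1/2$, we conclude that

$$\Pr[A(U_D)\ge1/2]\ge\beta^{1/8}-\beta^{1/4}. \tag{8}$$

On the other hand, $w$ is very short. For $j\ne l$, a pair is good and has $\bar V_j\ne\bar V_j'$ with probability at least $(1-\kappa^2)/2-260\eta\ge1/200$. Averaging $\|w'\|^2\le4\beta^2$ over good pairs gives $\|w\|^2\le800\beta^2$. By Eq. 2,

$$\mathbb E A(U_D)^2\le(1+K\kappa^{2D+1})\|w\|^2\le1600\beta^2.$$

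So the probability in Eq. 8 is at most $6400\beta^2$, a contradiction for small $c_0$. □

The two lemmas together yield the decoy.

**LEMMA 4.** *There is an absolute constant $c_1>0$ with the following property. Let $Y$ be $\kappa$-separated, $0<\gamma,p\le c_1$, and $1<\lambda\le1+5\gamma$. There is a random $s\in\{\pm1\}^L$, independent of $Y$, such that for every label $l$, every reuse functional $A$ for $l$ of width $\kappa^{-c_1\Delta(\gamma,p)}$, and every real $\theta$,*

$$\Pr[A(s)\ge\theta Y_l+\lambda A(Y)]\ge100p.$$

PROOF. Let $\beta=15\gamma$ and $\eta=160000p$. Take the tests of Lemma 2 if $\beta>\eta^8$, and those of Lemma 3 otherwise. In both cases, $\Lambda\ge c_0\Delta(\beta,\eta)/9\ge c_1\Delta(\gamma,p)$ for small $c_1$. Add an independent copy of $Y$ as a further test, and let $s$ be a uniformly chosen one of these at most four tests.

Put $X=\theta Y_l+\lambda A(Y)$ and suppose that the claim fails. Then each test $s'$, drawn independently of $Y$, satisfies $\Pr[A(s')\ge X]<400p$.

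Choose $\sigma\in\{\pm1\}$ with $\sigma\theta=-|\theta|$. The event $Y_l=\sigma$ has probability at least $1/200$. Let $m$ be a median of $A(Y)$ conditional on this event, and let $\tau=\lambda m-|\theta|$. Then $\Pr[X\le\tau]\ge1/400$ and $\Pr[A(Y)\ge m]\ge1/400$. By independence,

$$\Pr[A(s')\ge\tau]\le\eta\ \text{ for each test},\qquad\Pr[X\le m]\le\eta.$$

Since $\eta<1/400$, the first bound applied to the copy of $Y$ forces $m<\tau$. This means $|\theta|<(\lambda-1)m$, so $0<m<\tau\le\lambda m$. Whenever $X>m$, we have

$$A(Y)>\frac{m-|\theta|}{\lambda}\ge\frac{2-\lambda}{\lambda^2}\,\tau\ge(1-15\gamma)\tau.$$

Thus $A/\tau$ is $(\beta,\eta)$-faithful, contradicting Lemma 2 or Lemma 3. □

### 3.3 Size Analysis

**THEOREM 1.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\gamma\le c_1$, $0<\epsilon<p\le c_1$, and $\ell=\ln(p/\epsilon)$. For every $\kappa$-separated label distribution, the task of Section 3.1 has that label distribution, and decision stumps have edge $\gamma$ on it. Suppose that a linear model of stumps has hamming loss at most $\epsilon$ on this task, and that each $H_l$ uses at most $\kappa^{-c_1\Delta(\gamma,p)}$ blocks other than block $l$. Then its size satisfies*

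$$N\ge(1-3\gamma)\,\frac{L\,(\ell-3\sqrt\ell)}{2\gamma^2}.$$

PROOF. A stump is a constant or $\pm x_{j,i}$, so each $H_l$ is an affine function of the features. After slightly increasing $\theta_l$, we may assume that $H_l$ never vanishes on the cube, with no change in its predictions. We ignore step 3 of the construction, which changes each error probability by at most $\epsilon$.

Fix $l$ and write $H_l=H^{\rm own}+H^{\rm re}$. Here $H^{\rm own}$ is the linear part in the $n_l$ features used from block $l$, and $H^{\rm re}$ is the rest. Given $(Y,s)$, the two parts are independent. We bound from below the probability that both are wrong.

*The reused part.* For $j\ne l$, let $w_j$ be the sum of the coefficients in block $j$, and let $w_l=0$. Put $\lambda=(1+2\gamma_1)/(1-2\gamma_1)\le1+5\gamma$. On the event $s_l=-Y_l$,

$$Y_l\,\mathbb E[H^{\rm re}\mid Y,s]=(\tfrac12-\gamma_1)\big(\theta Y_l+\lambda A(Y)-A(s)\big)$$

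for a constant $\theta$. The random sign of $s$ does not affect $A(s)$. By Lemma 4, with probability at least $50p$ we have $s_l=-Y_l$ and this mean is non-positive. Fix such a pair $(Y,s)$.

The deviation $\xi$ of $Y_lH^{\rm re}$ from its mean is a linear combination of independent centered Bernoulli variables with parameter $1/2+\gamma_1$. Each has kurtosis at most $3$, so $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2/3)^{1/2}$. Since $\xi$ is centered, Cauchy–Schwarz gives $\mathbb E|\xi|\le2(\mathbb E\xi^2\cdot\Pr[\xi\le0])^{1/2}$. Therefore $Y_lH^{\rm re}\le0$ with probability at least $1/12$, which also holds if $\xi=0$.

*The own part.* Since $s_l=-Y_l$, the $n_l$ variables $z_i=Y_lx_{l,i}$ are independent signs with mean $2\gamma_1$. For each pair $\{z,-z\}$, at least one member gives $Y_lH^{\rm own}\le0$. Let $S$ be a sum of $n_l$ uniform signs. Then

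$$\Pr[Y_lH^{\rm own}\le0]\ge\tfrac12\sum\nolimits_z\min\{\Pr(z),\Pr(-z)\}=\tfrac12(1-4\gamma_1^2)^{n_l/2}\,\mathbb E\lambda^{-|S|/2}.$$

By Jensen's inequality and $\mathbb E|S|\le\sqrt{n_l}$, for small $\gamma$ this is at least $F(n_l)/2$, where

$$F(t)=\exp\big(-2(1+3\gamma)\gamma^2t-3\gamma\sqrt t\,\big).$$

*Averaging over labels.* The error on label $l$ is thus at least $\frac{50p}{24}F(n_l)-\epsilon\ge2pF(n_l)-\epsilon$. The function $F$ is convex and decreasing, and $\sum_ln_l\le N$. Hence $\epsilon\ge2pF(N/L)-\epsilon$. With $u=\gamma\sqrt{N/L}$, this reads

$$2(1+3\gamma)u^2+3u\ge\ell.$$

If $u^2\ge\ell$, the claim is immediate. Otherwise $3u\le3\sqrt\ell$, and the claim follows by rearranging. □

Theorem 1 concerns the existence of a model, so it holds for every training procedure and any amount of data. For a fixed $\kappa$-separated label distribution, take $p=c_1$. Since $\Delta(\gamma,c_1)\to\infty$ as $\gamma\to0$, the restriction on blocks eventually holds automatically. Therefore

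$$N\ge(1-o(1))\,\frac{L\ln(1/\epsilon)}{2\gamma^2}\qquad\text{as }\gamma,\epsilon\to0.$$

On these tasks, MAHR needs asymptotically all of the $\lceil\ln(1/\epsilon)/(2\gamma^2)\rceil$ rounds that suffice for AdaBoost without reuse.

## 4. A MATCHING EXAMPLE

### 4.1 The Algorithm

We now show that the exponential condition in Theorem 1 is necessary. Let

$$M=\Big\lceil\frac{10\ln L}{\kappa^2}\Big\rceil,\quad D=\lceil96\Delta(\gamma,\epsilon)\rceil,\quad R=\sum_{i\le D}\binom Mi,\quad k=\Big\lceil\frac{4096R}{(\gamma\epsilon)^2}\Big\rceil.$$

Draw $y_1,\dots,y_L$ independently and uniformly from $\{\pm1\}^M$. The label distribution is that of $(y_{1,u},\dots,y_{L,u})$ for a uniform *type* $u\in[M]$.

For each $l>k$, draw an independent vector $r_l\in[0,1]^M$. Its entries are independently $0$ with probability $\epsilon/16$, and $1-\gamma/2$ otherwise. With the notation $y^S=\prod_{u\in S}y_u$, the reuse weights are

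$$W_{l,j}=\frac1k\sum\nolimits_{|S|\le D}r_l^S\,y_l^S\,y_j^S\qquad(j\le k<l). \tag{9}$$

They depend on neither the features nor the base learner. They imitate, from only $k$ labels, an average of scores over a small neighborhood of $y_l$. Such an average usually has the right sign however the margins vary.

**Algorithm 1** Boosting with fixed reuse weights

1. Set $T=\lceil2\gamma^{-2}\ln(2k/\epsilon)\rceil$.
2. For each $j\le k$ and $i=1,\dots,T$, train $h_{i,j}$ for label $j$ on the distribution proportional to $P(x)\exp\big(-\gamma f_j(x)\sum_{i'<i}h_{i',j}(x)\big)$.
3. Output $H_j=\frac1T\sum_ih_{i,j}$ for $j\le k$, and $H_l=\sum_{j\le k}W_{l,j}H_j$ for $l>k$.

### 4.2 Loss Analysis

We use two standard uniform convergence bounds.

**LEMMA 5.** [17, 20] *Let $\zeta,\zeta_1,\dots,\zeta_m$ be i.i.d. vectors in $\mathbb R^a$.*

*(i) If $\|\zeta\|^2\le R$ and $\chi$ is 1-Lipschitz, then*

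$$\mathbb E\sup_{\|v\|\le1}\Big(\frac1m\sum_i\chi(\langle v,\zeta_i\rangle)-\mathbb E\chi(\langle v,\zeta\rangle)\Big)\le2\sqrt{R/m}.$$

*(ii) For an absolute constant $C_0$,*

$$\mathbb E\sup_{v}\Big|\frac1m\sum_iI(\langle v,\zeta_i\rangle\le0)-\Pr[\langle v,\zeta\rangle\le0]\Big|\le C_0\sqrt{a/m}.$$

**THEOREM 2.** *There is an absolute constant $C_1$ with the following property. Let $0<\kappa\le0.99$ and $0<\gamma,\epsilon\le1/4$, and let $L=\kappa^{-t\Delta(\gamma,\epsilon)}$ be an integer with $t\ge C_1$. For some outcome of the draws above, the label distribution is $\kappa$-separated, and Algorithm 1 attains hamming loss at most $\epsilon$ on every task with this label distribution and with every base learner of edge $\gamma$. It trains at most $L^{(C_1\ln t)/t}$ base hypotheses.*

PROOF. We first count hypotheses. Write $\Delta=\Delta(\gamma,\epsilon)$. For large $t$, we have $D\le M$ and $eM/D=O(t\kappa^{-3})$. Since $\ln(1/\kappa)\ge0.01$,

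$$\ln R\le D\ln(eM/D)=O(\Delta\ln(1/\kappa)\ln t).$$

Also $\ln(1/(\gamma\epsilon))\le\Delta$ and $T\le k^2$. Hence $kT\le k^3\le L^{O(\ln t)/t}$. As $k\ge1/\epsilon$, a large enough $C_1$ also ensures $k<L$ and $C_0\sqrt{k/(L-k)}\le\epsilon/16$.

Next we apply the usual margin argument [15]. By Hoeffding's lemma, each round multiplies $\mathbb E_P\exp(-\gamma f_j\sum_ih_{i,j})$ by at most $e^{-2\gamma^2+\gamma^2/2}$. Thus

$$P[f_jH_j\le\gamma]\le e^{-\gamma^2T/2}\le\epsilon/(2k).$$

Outside a set of probability $\epsilon/2$, an instance of type $u$ therefore has its score vector $(H_1,\dots,H_k)$ in

$$\mathcal Z_u=\{z\in\mathbb R^k:\ y_{j,u}z_j\in[\gamma,1]\text{ for all }j\le k\}.$$

Let $e_u$ be the supremum, over $z\in\mathcal Z_u$, of the fraction of labels $l>k$ with $y_{l,u}\langle W_l,z\rangle\le0$. For every task and base learner, the hamming loss is at most $\epsilon/2+\frac1M\sum_ue_u$. We show that $\mathbb Ee_u\le\epsilon/4$.

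*Extending the scores to the cube.* Let $\Phi(y)=(y^S)_{|S|\le D}$ and $a(z)=\frac1k\sum_jz_j\Phi(y_j)$. Let $\mathcal G_u$ be the set of functions $g$ on $\{\pm1\}^M$ with $y_ug(y)\in[\gamma,1]$ for all $y$. Their low-degree coefficients $(\hat g(S))_{|S|\le D}$ form a compact convex set $\mathcal C_u$.

Put $\delta_u=\sup_{z\in\mathcal Z_u}\mathrm{dist}(a(z),\mathcal C_u)$ and $\chi(x)=\max\{x,\gamma x\}$. Expressing the distance through support functions gives

$$\delta_u=\sup_{\|v\|\le1}\Big(\frac1k\sum_{j\le k}\chi\big(y_{j,u}\langle v,\Phi(y_j)\rangle\big)-\mathbb E_y\,\chi\big(y_u\langle v,\Phi(y)\rangle\big)\Big).$$

By Lemma 5(i), $\mathbb E\delta_u\le2\sqrt{R/k}\le\gamma\epsilon/32$.

*Smoothing.* Fix $y_1,\dots,y_k$ and $z\in\mathcal Z_u$. Choose $g\in\mathcal G_u$ whose low-degree coefficients are within distance $\delta_u$ of $a(z)$. For $l>k$, let

$$G_l=\sum\nolimits_{S\subseteq[M]}\hat g(S)\,r_l^Sy_l^S.$$

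This is the mean of $g(y')$, where $y'$ arises from $y_l$ by flipping each coordinate $u'$ independently with probability $(1-r_{l,u'})/2$. If $r_{l,u}\ne0$, coordinate $u$ is flipped with probability $\gamma/4$, so

$$y_{l,u}G_l\ge\gamma(1-\gamma/4)-\gamma/4\ge\gamma/2.$$

By Eq. 9, $\langle W_l,z\rangle=\sum_{|S|\le D}a_S(z)\,r_l^Sy_l^S$. The characters $y_l^S$ are orthonormal, $\sum_S\hat g(S)^2\le1$, and $\mathbb E\,r_{l,u'}^2\le e^{-(\gamma+\epsilon)/16}$. Therefore

$$\mathbb E(\langle W_l,z\rangle-G_l)^2\le\delta_u^2+e^{-(\gamma+\epsilon)D/16}\le\delta_u^2+(\gamma\epsilon)^6.$$

Markov's inequality now gives

$$\Pr_{y_l,r_l}\big[y_{l,u}\langle W_l,z\rangle\le0\big]\le\frac\epsilon{16}+\frac2\gamma\big(\delta_u+(\gamma\epsilon)^3\big).$$

*Uniformity in $z$.* Given $y_1,\dots,y_k$, the vectors $y_{l,u}W_l\in\mathbb R^k$ for $l>k$ are i.i.d. By Lemma 5(ii),

$$\mathbb Ee_u\le\frac\epsilon{16}+\frac2\gamma\Big(\frac{\gamma\epsilon}{32}+(\gamma\epsilon)^3\Big)+C_0\sqrt{\frac k{L-k}}\le\frac\epsilon4.$$

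So $\frac1M\sum_ue_u\le\epsilon/2$ with probability at least $1/2$. By Hoeffding's inequality, the label distribution fails to be $\kappa$-separated with probability at most $L(L+1)e^{-M\kappa^2/2}<1/4$. Some outcome therefore has both properties. □

The two theorems determine the critical number of labels up to the constant in the exponent.

**COROLLARY 1.** *There are absolute constants $c,C>0$ such that the following holds for $0<\kappa\le0.99$ and $0<\gamma,\epsilon\le c$, with $L_0=\kappa^{-\Delta(\gamma,\epsilon)}$.*

*(i) Every $\kappa$-separated distribution of $L\le L_0^c$ labels occurs in a task where stumps have edge $\gamma$, but every linear model of stumps with hamming loss at most $\epsilon$ has size at least $L/\gamma^2$.*

*(ii) For every $L\ge L_0^C$, there is a $\kappa$-separated distribution of $L$ labels for which a linear model of size at most $\sqrt L$ attains hamming loss at most $\epsilon$, on every task and with every base learner of edge $\gamma$.*

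PROOF. For (i), apply Theorem 1 with $p=e^{16}\epsilon$, so that $\ell-3\sqrt\ell=4$. For small $c$, we have $c_1\Delta(\gamma,p)\ge c\Delta(\gamma,\epsilon)$, so the restriction on blocks is automatic. For (ii), choose $C\ge C_1$ such that $(C_1\ln t)/t\le1/2$ for all $t\ge C$. □

### 4.3 Discussion on Improving the Reuse Function

Huang, Yu and Zhou [9] suggest trying reuse functions other than weighted combination. One small change, reusing $\mathrm{sign}(H_j)$ instead of $H_j$, erases the decoy and can make an exponential difference.

**COROLLARY 2.** *For every sufficiently small $\gamma$, there is a task where stumps have edge $\gamma$ and every linear model of stumps with hamming loss at most $\gamma$ has size $\exp(\Omega(\gamma^{-1}\ln(1/\gamma)))$. On the same task, linear combinations of thresholded boosted classifiers reach this loss with $O(\gamma^{-3}\ln^2(1/\gamma))$ stumps in total.*

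PROOF. Take $\kappa=1/2$, $\epsilon=\gamma$, and $L=\lfloor L_0^c\rfloor$. As in the proof of Theorem 2, there is a $\kappa$-separated label distribution with $M=\lceil40\ln L\rceil=O(\gamma^{-1}\ln(1/\gamma))$ types. Corollary 1(i) gives the task and the lower bound.

The vectors $y_l$ lie in $\mathbb R^M$, so some set of at most $M$ labels spans all the others. Run AdaBoost for $\lceil\ln(M/\gamma)/(2\gamma^2)\rceil$ rounds on each of these labels. Outside a set of probability $\gamma$, all the thresholded classifiers are correct, and their linear combinations recover every label exactly. □

## 5. CONCLUSION

We have studied when label relationship alone can guarantee that linear hypothesis reuse saves base hypotheses. For $\kappa$-separated labels and small $\gamma$ and $\epsilon$, the critical number of labels is $\kappa^{-\Theta(\Delta(\gamma,\epsilon))}$. Below it, every label distribution has a task requiring $1/\gamma^2$ stumps per label, even when a few labels linearly determine the rest. Above it, suitable label distributions allow almost all labels to go without base hypotheses of their own.

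The lower bound uses worst-case features and very small, unoptimized constants. It does not conflict with the gains that MAHR shows on benchmark data, and it does not address sample complexity. It remains open to find the constant in the exponent, and to describe which label distributions above the threshold benefit from linear reuse.
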